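# The Limits of Semi-supervised Learning on Noisy Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised learning (SSL) is often justified by assuming that data lie on low dimensional manifolds. For algebraic manifolds this justification is a theorem. Globerson et al. (2017) showed that on two irreducible manifolds, a learner that knows the marginal needs only $O(1/\epsilon)$ labels, whatever the degree. We show that this guarantee cannot be recovered from any finite noisy sample, and we determine how much of it remains. Consider two $r$-dimensional manifolds defined by equations of degree $d$ in $\mathbb R^n$, with $n$ fixed. Their margin and spread are controlled by a condition number $\kappa$, which is at least a fixed power of $d/\epsilon$. With Gaussian noise of level $\sigma>0$ and $u$ unlabeled examples, where $u$ and $1/\sigma$ exceed fixed powers of $\kappa$, the minimax number of labels for large $d$ is

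$$\Theta\left(\frac{d^n}{\epsilon\,\min\{d,\ \log_\kappa(u/\sigma)\}^{r}}\right).$$

A supervised learner needs only $O(d^n/\epsilon)$. Thus, in the worst case, unlabeled data saves at most a polylogarithmic factor, whose exponent is the dimension of the manifolds.

## 1. Introduction

Unlabeled examples are cheap, and a central question of learning theory is how many labels they can replace. One appealing answer is geometric. If the data lie on a few manifolds, unlabeled examples can locate them, and a few labels can then name them.

Globerson, Livni and Shalev-Shwartz (2017) made this answer precise for the hypothesis class of algebraic sets. An algebraic set either contains an irreducible manifold or meets it in a null set. Hence, when the marginal is spread over two irreducible manifolds, there are effectively four hypotheses. A learner that knows the marginal needs $O(1/\epsilon)$ labels, while no such bound holds for supervised learning (SL).

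This argument uses the manifolds to infinite precision. Its authors also proposed a finite sample algorithm and tested it on noisy data, but gave no guarantee for that case. It is natural to expect that small noise can be offset by more unlabeled data. Indeed, a marginal blurred by Gaussian noise still determines the original marginal.

Here we show that this expectation is false, and we give the correct tradeoff. The main question is how a learner can tell that two distant pieces of the support belong to the same irreducible manifold. Doing so amounts to analytic continuation. From $u$ examples at noise level $\sigma$, one can read the local shape of a piece only to an order $t$ proportional to $\log(u/\sigma)$. On an $r$-dimensional piece this gives about $t^r$ linear constraints on the defining polynomials, which have about $d^n$ coefficients. We prove that, for well-conditioned problems in fixed dimension, the minimax label complexity is proportional to the ratio $d^n/t^r$. The order $t$ saturates at $d$.

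Two consequences stand out. If $u$ and $1/\sigma$ are polynomial in the other parameters, and the noise is small, unlabeled data improves the worst case by only a constant factor. Moreover, for every positive noise level and every finite $u$, at least $\Omega(d^{n-r}/\epsilon)$ labels are needed. So the label complexity is discontinuous both at $\sigma=0$ and at $u=\infty$.

The lower bound rests on a family of small ovals. Every partition of the family into two nonempty parts is realized, to very high accuracy, by two irreducible manifolds. The upper bound comes from an algorithm that never factors the marginal. Its analysis combines a determinant potential with a projection argument from geometric measure theory.

## 2. Related Work

Ben-David et al. (2008) conjectured that knowing the marginal saves at most a constant factor in labels. Darnstädt et al. (2013) gave a discrete counterexample, and Golovnev et al. (2019) obtained a gap of the order of the VC dimension. Dughmi and Pour (2026) compare learners with those distribution-specific guarantees that can be certified from unlabeled data. In all of these works the examples are observed exactly.

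The closest work is Globerson et al. (2017), whose hypothesis class and marginals we use. Their results are correct as stated for an exactly known marginal, and we ask how far their upper bound extends. Göpfert et al. (2019) observed that a finite unlabeled sample cannot make an unlearnable problem learnable. For algebraic sets, this shows that $u$ must grow with the degree. It leaves open that polynomially many unlabeled examples suffice, and without noise they do (Section 3.3). Our lower bound holds at a fixed degree and for every finite $u$.

Singh et al. (2008) showed that, under a cluster assumption, unlabeled data helps once it resolves the gaps between clusters. In our setting these gaps are easy to resolve. The difficulty is in deciding which clusters belong together.

Noise has also been studied on the unsupervised side. Soltanolkotabi et al. (2014) give guarantees for clustering noisy linear subspaces. Breiding et al. (2018) and Pauwels et al. (2021) recover algebraic sets from exact samples, and raise the question of stability. González-Sanz et al. (2025) debias the moment matrix and estimate a fixed algebraic set at nearly parametric rates. These works do not address label complexity. Genovese et al. (2012) prove logarithmic rates for manifold estimation under Gaussian noise, caused by deconvolution. Our logarithm has a different source, closer to the limits on extrapolating analytic functions in Demanet and Townsend (2019).

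Several of our tools are borrowed. We classify by thresholding a Christoffel function (see Pauwels et al., 2021). We remove bias by adding imaginary noise, following Stefanski (1989). Determinant potentials are standard in online learning (e.g., Cesa-Bianchi et al., 2005). Lemma 7 adapts Kaufman's energy proof of Marstrand's projection theorem (see Mattila, 1995). Finally, Chebyshev polynomials and perturbations of reducible varieties are classical ways to produce many ovals.

## 3. Problem Setup

Fix integers $1\le r<n$ and let $Q=[-1,1]^n$. The letters $c,C$ denote positive constants that depend only on $n$. We write $\Pi_d$ for the real polynomials in $n$ variables of total degree at most $d$, and $\|f\|=\max_Q|f|$.

An *instance* is a pair $(P,V)$, where $P$ is a distribution on $Q$ and $V$ is an algebraic set, that is, a set of common real zeros of polynomials.

**Definition 1 (Noisy examples)** *A labeled example at noise level $\sigma$ is a pair $(X,Y)$ generated as follows. Draw $Z\sim P$ and an independent $W\sim\mathcal N(0,I_n)$, and set $X=Z+\sigma W$. Set $Y=1$ if $Z\in V$, and $Y=-1$ otherwise. An unlabeled example consists of $X$ alone. We call $Z$ the latent point.*

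A learner receives $m$ labeled and $u$ unlabeled examples, all independent. It may be randomized, and it knows all numerical parameters. Its *error* is the probability that it mislabels a fresh $X$, taken over all sources of randomness. A supervised learner has $u=0$.

### 3.1. The Class of Conditioned Instances

To learn under noise we need quantitative versions of two assumptions: that negative points are off the target, and that the data are $r$-dimensional.

**Definition 2 (Conditioned instances)** *An instance is $(d,\kappa)$-conditioned if it has the following two properties.*

- *Margin: for $P$-almost every $z\notin V$, some $f\in\Pi_d$ that vanishes on $V$ satisfies $\|f\|\le1$ and $|f(z)|\ge1/\kappa$.*
- *Spread: every ball of radius $\delta$ has probability at most $(\kappa\delta)^r$.*

An algebraic set is *irreducible* if it is not a union of two smaller algebraic sets. As in Globerson et al. (2017), $P$ belongs to $\mathcal P_2$ if there are irreducible sets $V_+,V_-$, called its components, with the following property. The probability of any irreducible algebraic set equals that of the union of the components it contains.

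**Definition 3 (Label complexity)** *The class $\mathcal I(d,\kappa)$ consists of the $(d,\kappa)$-conditioned instances $(P,V_+)$ in which $P\in\mathcal P_2$ has $r$-dimensional components $V_+,V_-$, each defined by polynomials in $\Pi_d$. We denote by $m(u,\sigma)$ the least number of labels with which some learner has error at most $\epsilon$ on every instance in $\mathcal I(d,\kappa)$.*

Throughout the paper we assume that, for a sufficiently large constant $C_0=C_0(n)$,

$$d\ge C_0,\qquad 0<\epsilon\le 1/16,\qquad \kappa\ge(d/\epsilon)^{C_0}.\tag{1}$$

We write $\mathrm{poly}$ for a quantity bounded by $(d/\epsilon)^C$. The constant $C_0$ is chosen last, so that each of the finitely many such quantities below is at most $\kappa^{1/9}$.

### 3.2. Main Results

For $u\ge1$ and $0<\sigma\le1$ define

$$t=\min\{d,\ 1+\log_\kappa(u/\sigma)\}.$$

**Theorem 4** *Assume Equation 1. For every $u\ge1$ and $0<\sigma\le1$,*

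$$m(u,\sigma)\ge c\,\frac{d^n}{\epsilon\,t^r}.\tag{2}$$

*If $0<\sigma\le\kappa^{-14}$, then $m(0,\sigma)\le Cd^n/\epsilon$. If in addition $u\ge\kappa^{20n}$, then*

$$m(u,\sigma)\le C\,\frac{d^n}{\epsilon\,t^r}.\tag{3}$$

The theorem determines the worst-case value of unlabeled data when the noise is polynomially small.

**Corollary 5** *Assume Equation 1, $0<\sigma\le\kappa^{-14}$ and $u\ge\kappa^{20n}$. Then $m(0,\sigma)/m(u,\sigma)\le Ct^r$. If also $\sigma\ge\kappa^{-q}$, then this ratio is at least $c\,(t/q)^r$.*

The margin condition only strengthens the lower bound. For the upper bound, it cannot be replaced by a bound on the distance between the manifolds.

**Proposition 6** *Assume Equation 1. In Definition 3, replace the margin condition by the requirement that $V_+\cap Q$ and $V_-\cap Q$ are at distance at least $d^{-2}$. Then $cd^n/\epsilon$ labels are needed for every finite $u$ and every $\sigma>0$.*

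### 3.3. The Cases $\sigma=0$ and $u=\infty$

For comparison, we recall why $O(1/\epsilon)$ labels suffice in the two limiting cases.

Suppose that $\sigma=0$. The sets defined by polynomials in $\Pi_d$ form a class of VC dimension at most $\dim\Pi_d$. Hence $\mathrm{poly}$ unlabeled examples estimate all their disagreement probabilities to within $\epsilon/10$. Up to null sets the class has at most four members, so the learner obtains an $\epsilon/3$-cover of size at most four. It then selects from this cover using $O(1/\epsilon)$ labels.

Suppose instead that $\sigma\le\kappa^{-14}$ and the law of $X$ is known. This law determines $P$, because the Gaussian characteristic function has no zeros. The supports of the two classes are $\kappa^{-2}$ apart (Section A.1), so noisy points are assigned to their components with negligible error. It remains to see one label from each component of mass $\Omega(\epsilon)$.

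In contrast, Equation 2 gives $m(u,\sigma)\ge cd^{n-r}/\epsilon$ for all finite $u$ and all $0<\sigma\le1$.

## 4. Upper Bound for the Semi-supervised Learner

A positive example says that the polynomials defining $V$ nearly vanish at one point. By the margin condition, they also vanish at all nearby latent points. The learner records this as a quadratic form that must be small. It predicts $-1$ when some polynomial satisfies all the recorded constraints and is large at the test point.

The following lemma will show that each label supplies many independent constraints. It is proved in Section B.6.

**Lemma 7** *Let $1\le s\le d$, and let $\nu$ be a distribution on $Q$ that gives mass at most $\kappa^{8n}\delta^r$ to every ball of radius $\delta$. There is a linear map $A$ with $A(Q)\subseteq[-1,1]^r$ such that*

$$\nu\{z:|g(Az)|\ge\kappa^{-10ns}\}\ge1/2$$

*for every polynomial $g$ of degree at most $s$ with $\max_{[-1,1]^r}|g|=1$.*

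Let $\|f\|_2$ be the $L^2$ norm for the product arcsine distribution on $Q$, and let $\bar x$ be the point of $Q$ nearest to $x$. Denote the labeled examples by $(X_j,Y_j)$ and the unlabeled ones by $X'_k$. Their latent points are $Z_j$ and $Z'_k$.

**Definition 8 (The learner of order $s$)** *For $s\ge1$, set $\lambda=\kappa^{-70ns}$ and define the polynomials*

$$w_j(z)=\Big(1-\frac{|z-\bar X_j|^2}{4n}\Big)^{\lceil\kappa^6\rceil}.$$

*Draw independent standard Gaussian vectors $W'_k$. Evaluating polynomials at complex points, define the quadratic forms*

$$\widehat M_j(f)=\frac1u\sum_{k=1}^u\operatorname{Re}\,(w_jf^2)(X'_k+\mathrm i\sigma W'_k).$$

*For $s=0$, set instead $\lambda=\kappa^{-8}$ and $\widehat M_j(f)=f(\bar X_j)^2$. In both cases let*

$$\widehat\Sigma_j(f)=\lambda\|f\|_2^2+\sum_{i<j:\,Y_i=1}\widehat M_i(f).$$

*The $j$-th classifier predicts $-1$ at $x$ if and only if some nonzero $f\in\Pi_d$ satisfies*

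$$\widehat\Sigma_j(f)\le\lambda\kappa^3f(\bar x)^2.\tag{4}$$

*The learner returns the $j$-th classifier for a uniformly random $j\in\{1,\dots,m\}$.*

A prediction requires one test of positive definiteness, for a matrix of size $\dim\Pi_d$. The learner of order $0$ is supervised.

**Theorem 9** *Assume Equation 1, $0<\sigma\le\kappa^{-14}$ and $0\le s\le d$. If $s\ge1$, assume also that $u\ge\kappa^{20n}$ and $u/\sigma\ge\kappa^{160ns}$. Put*

$$N=\binom{2d+n}{n},\qquad H=\binom{s+r}{r}.$$

*With $m=\lceil 8N/(H\epsilon)\rceil$ labels, the learner of order $s$ has error at most $\epsilon$ on every $(d,\kappa)$-conditioned instance.*

**Proof** Call $j$ a mistake if the $j$-th classifier mislabels $X_j$. That classifier is independent of $(X_j,Y_j)$, so the learner's error is the expected number of mistakes divided by $m$. It suffices to show that, with probability at least $1-\epsilon/2$, there are at most $4N/H$ mistakes.

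For the analysis we work in $\Pi_{2d}$, which has dimension $N$. On this space define

$$M_j(f)=\frac1u\sum_k w_j(Z'_k)f(Z'_k)^2\quad(s\ge1),\qquad M_j(f)=f(\bar X_j)^2\quad(s=0).$$

Define $\Sigma_j$ like $\widehat\Sigma_j$, with $M_i$ in place of $\widehat M_i$. Let $B_j$ be the set of points of $Q$ within distance $\kappa^{-6}$ of $Z_j$. Lemma 11 in Section B.6 shows that, with probability at least $1-\epsilon/2$, the following hold for all $j\le m$. When $s=0$, only (a) is asserted or needed.

- (a) $|\bar X_j-Z_j|\le\kappa^{-6}$.
- (b) $P(B_j)\ge\kappa^{-7n}$.
- (c) Every set $E=B_j\cap\{p\ge0\}$ with $p\in\Pi_{2d}$ contains at least a fraction $P(E)-\kappa^{-7n}/4$ of the points $Z'_k$.
- (d) $\frac12\Sigma_j\le\widehat\Sigma_j\le\frac32\Sigma_j$ on $\Pi_d$.

We also use three facts from Section A.1. Each $f\in\Pi_{2d}$ is $\kappa\|f\|$-Lipschitz on $Q$. It satisfies $\|f\|_2\le\|f\|\le\kappa\|f\|_2$. Finally, positive and negative latent points are almost surely at distance at least $\kappa^{-2}$.

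*Negative examples are not mistakes.* Suppose that $Y_j=-1$, and let $f$ be given by the margin condition at $Z_j$. By (a), $|f(\bar X_j)|\ge1/(2\kappa)$.

Let $i$ be a positive example. If $s=0$, then $M_i(f)\le\kappa^{-10}\le\lambda/m$. If $s\ge1$, each $Z'_k$ either lies in $V$, where $f$ vanishes, or is at distance at least $\kappa^{-2}/2$ from $\bar X_i$, where $w_i\le e^{-\kappa}$. So again $M_i(f)\le e^{-\kappa}\le\lambda/m$. In both cases $\Sigma_j(f)\le2\lambda$ and $\widehat\Sigma_j(f)\le3\lambda$. Equation 4 therefore holds, and the prediction is correct.

*Each mistake adds $H$ constraints.* Let $j$ be a mistake. Then $Y_j=1$, and Equation 4 holds at $X_j$ for some $f$ with $\|f\|=1$. We claim that

$$M_j\ge\lambda^{-1/2}\,\Sigma_j\quad\text{on an $H$-dimensional subspace of }\Pi_{2d}.\tag{5}$$

For $s=0$ the span of $f$ is such a subspace. For $s\ge1$, property (d) gives

$$\lambda\kappa^{-2}\le\Sigma_j(f)\le2\lambda\kappa^3f(\bar X_j)^2\le2\lambda\kappa^3.$$

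Thus $f(\bar X_j)^2\ge\kappa^{-5}/2$. By (a), we have $|f|\ge\kappa^{-3}$ and $w_j\ge1/2$ throughout $B_j$.

By (b) and the spread condition, Lemma 7 applies to $P$ conditioned on $B_j$. Let $A$ be the resulting map. For $g$ as in that lemma, put $F(z)=f(z)g(Az)$. By (b) and (c), at least a fraction $\kappa^{-7n}/4$ of the points $Z'_k$ lie in $B_j$ and satisfy $|g(AZ'_k)|\ge\kappa^{-10ns}$. Hence

$$M_j(F)\ge\tfrac18\kappa^{-7n-6-20ns}\ge\kappa^{-31ns}.$$

On the other hand, $|F|\le|f|$ on $Q$, so $\Sigma_j(F)\le\Sigma_j(f)\le2\lambda\kappa^3$. The ratio $M_j(F)/\Sigma_j(F)$ is therefore at least $\kappa^{35ns}=\lambda^{-1/2}$. The lower bound on $M_j(F)$ also shows that the linear map $g\mapsto F$ is injective. Its image has dimension $H$, which proves Equation 5.

*Counting mistakes.* Take determinants in an orthonormal basis for $\|\cdot\|_2$. The forms $M_j$ are positive semidefinite, so $\det\Sigma_j$ never decreases. By Equation 5 and the Courant–Fischer theorem, each mistake multiplies it by at least $\lambda^{-H/2}$. Initially it equals $\lambda^N$. At the end it is at most $(\lambda+m\kappa^2)^N\le\lambda^{-N}$. So there are at most $4N/H$ mistakes. ∎

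## 5. Lower Bound for the Semi-supervised Learner

An easy way to confuse a noisy learner is to put the two manifolds almost on top of each other, but the margin condition forbids this. Another is to concentrate the marginal near a shattered set of points, but the spread condition forbids this too. The learner will see separate pieces of manifold, and it can measure their shapes accurately.

We therefore need pieces whose shapes hardly depend on their labels. They cannot be exactly independent of the labels, since any one piece determines its whole irreducible component. The task is to make this dependence as weak as the degree allows.

### 5.1. Main Statement and Proof Sketch

Let $\mathbb S^r$ be the unit sphere in $\mathbb R^{r+1}$, and put $D=\lfloor d/(2n+2)\rfloor$.

**Theorem 10** *Assume Equation 1, and let $s$ be an integer with $36\le s\le D$. If $s<D$, put $\eta=\kappa^{-s/12}$. If $s=D$, let $\eta>0$ be arbitrary. There are maps $\gamma_a^0:\mathbb S^r\to Q$, indexed by a set $\Lambda$ of size $\lfloor D/s\rfloor^rD^{n-r}$, with the following property.*

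*For every nonempty proper subset $S\subset\Lambda$, there are smooth irreducible algebraic sets $V_+,V_-$ and smooth embeddings $\gamma_a:\mathbb S^r\to Q$ with disjoint images, such that:*

1. *$V_+\cap Q=\bigcup_{a\in S}\gamma_a(\mathbb S^r)$ and $V_-\cap Q=\bigcup_{a\notin S}\gamma_a(\mathbb S^r)$.*
2. *$|\gamma_a(\omega)-\gamma_a^0(\omega)|\le\eta$ for all $a$ and $\omega$.*
3. *Draw $a$ from any distribution with full support on $\Lambda$, and draw $\omega$ independently and uniformly. If $P$ is the law of $\gamma_a(\omega)$, then $(P,V_+)\in\mathcal I(d,\kappa)$.*

The full proof is in Appendix B. It has two steps.

**Step 1.** We arrange small ovals in $D^{n-r}$ parallel layers, each holding a grid of $\lfloor D/s\rfloor^r$ ovals. The layers are separate algebraic sets, so one can be altered without affecting the rest. To delete an oval within a layer, we add the $s$-th power of an interpolation polynomial. This moves the other ovals by only $\kappa^{-\Omega(s)}$.

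**Step 2.** The resulting polynomial has degree larger than $d$. We reduce its degree by truncating a Taylor expansion at order $s$, which costs another $\kappa^{-\Omega(s)}$. An arbitrarily small generic perturbation then makes the zero set irreducible.

Once $\eta$ is much smaller than $\sigma/\sqrt u$, the locations of the examples reveal almost nothing about $S$. The learner must then see a label on most ovals. Section B.4 turns this into Equation 2.

## 6. Discussion

With exact knowledge of the marginal, the label complexity of algebraic sets is governed by the number of irreducible components. Under noise, that number plays no role in the worst case. Theorem 9 places no restriction on it, and the matching lower bound uses only two components.

The dimension $r$ enters in an unusual direction. For fixed $n$, manifolds of higher dimension require fewer labels, because each neighborhood constrains the target more strongly. This gain goes beyond the cluster assumption. Theorem 10 with $s=36$ gives instances with $\Theta(d^n)$ separated clusters. For fixed $\epsilon$ and large $t$, our learner classifies them with far fewer labels than clusters.

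Our bounds are minimax bounds in fixed ambient dimension. They do not exclude larger savings on particular marginals, such as those with two connected, well separated components. We have not tried to optimize the powers of $\kappa$. When $\sigma$ is superpolynomially small we determine the semi-supervised complexity for $u\ge\kappa^{20n}$, but we do not determine the supervised one. It would also be interesting to know whether Equation 3 holds for separated manifolds when the margin condition is replaced by a lower bound on their reach.

## Appendix A. Preliminaries

### A.1. Inequalities for Polynomials

For the univariate facts in this subsection and the next, see Rivlin (1990).

**Fact A.1 (A. A. Markov)** *If $F\in\Pi_k$, then $\|\partial_iF\|\le k^2\|F\|$ for every coordinate $i$.*

In particular, each $f\in\Pi_{2d}$ is $\kappa\|f\|$-Lipschitz on $Q$. The margin condition then implies that almost every negative latent point is at distance at least $\kappa^{-2}$ from $V\cap Q$. Taylor's formula also gives

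$$|F(z+\zeta)-F(z)|\le\|F\|\big(e^{k^2\|\zeta\|_1}-1\big)\qquad(z\in Q,\ \zeta\in\mathbb C^n).\tag{6}$$

Products of normalized Chebyshev polynomials form an orthonormal basis for $\|\cdot\|_2$, and each is bounded by $2^{n/2}$ on $Q$. By Cauchy–Schwarz, $\|f\|_2\le\|f\|\le\kappa\|f\|_2$ on $\Pi_{2d}$.

**Fact A.2 (Brudnyi and Ganzburg, 1973)** *Let $E\subseteq[-1,1]^r$ have positive volume, and let $g$ have degree at most $s$. Then*

$$\max_{[-1,1]^r}|g|\le\Big(\frac{4r\,2^r}{\operatorname{vol}E}\Big)^s\sup_E|g|.$$

### A.2. Chebyshev Polynomials

Let $T_k(\cos\theta)=\cos k\theta$. This formula gives the following facts on $[-1,1]$.

- The zeros of $T_k$ are at least $4/k^2$ apart, and at least $1/k^2$ from $\pm1$.
- $k\sqrt{1-T_k^2}\le|T_k'|\le k^2$.
- $|T_k(y)|$ is at least $2k/\pi$ times the distance from $y$ to the nearest zero.

**Fact A.3 (Fejér)** *For each zero $y_j$ of $T_k$, consider the polynomial*

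$$(1-yy_j)\Big(\frac{T_k(y)}{k(y-y_j)}\Big)^2.$$

*It has degree less than $2k$, equals $1$ at $y_j$, and vanishes at the other zeros. On $[-1,1]$ these $k$ polynomials are nonnegative and sum to $1$.*

Taking products over the coordinates gives a polynomial partition of unity on a cube, indexed by a grid of zeros. We call its members the *Fejér polynomials* of the grid.

### A.3. Generic Algebraic Sets

**Fact A.4 (Bertini; see Hartshorne, 1977, II.8.18 and III.7.9.1)** *For almost every tuple in $\Pi_d^{\,n-r}$, the common zeros in $\mathbb C^n$ form an irreducible variety of dimension $r$, on which the Jacobian of the tuple has full rank.*

Call such a tuple *generic*, and suppose that its real zero set $V$ is nonempty. Then $V$ is a real analytic manifold of dimension $r$. Its local parametrizations extend holomorphically to open pieces of the complex variety. So a polynomial that vanishes on a subset of $V$ of positive $r$-dimensional volume vanishes on such a piece, and hence on the whole variety.

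It follows that $V$ is irreducible, and that every algebraic set either contains $V$ or meets it in volume zero. Consequently, a distribution with a density on the union of two such sets belongs to $\mathcal P_2$.

## Appendix B. Proof of Theorem 10 and of the Main Results

Write $z=(x,y,v)\in\mathbb R^r\times\mathbb R\times\mathbb R^{n-r-1}$. When $r=n-1$, the variable $v$ is absent. Put

$$K=\lfloor D/s\rfloor,\qquad \rho=\kappa^{-1/3}.$$

By our convention, $\mathrm{poly}\le\rho^{-1/3}$.

Let $x^i$ range over the points of $\mathbb R^r$ whose coordinates are zeros of $T_K$. Let $y_1,\dots,y_D$ be the zeros of $T_D$, and let $v^l$ range over the points whose coordinates are zeros of $T_D$. We take $\Lambda$ to be the set of triples $a=(i,j,l)$, so $|\Lambda|=K^rD^{n-r}$.

### B.1. Defining the Polynomial

Set

$$R(x)=\rho^4-\rho^2\sum_{k=1}^rT_K(x_k)^2,\qquad E_j(x,y)=(y-y_j)^2-R(x).$$

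Near $(x^i,y_j)$ we use the coordinates

$$\xi=\big(T_K(x_1)/\rho,\ \dots,\ T_K(x_r)/\rho,\ (y-y_j)/\rho^2\big),$$

in which $E_j=\rho^4(|\xi|^2-1)$. The *cell* of $a=(i,j,l)$ is the set $|\xi|\le2$ in this chart, within the slice $v=v^l$.

By Section A.2, the cells are disjoint and lie in the interior of $Q$. On each cell, $\xi$ is a $\rho^{-2}$-Lipschitz diffeomorphism with a $2\rho$-Lipschitz inverse. Define $\gamma_a^0(\omega)$ to be the point of the cell with $\xi=\omega$.

Now fix $S$. Let $\phi_i(x)$ and $\psi_l(v)$ be the Fejér polynomials of the two grids, and put

$$\alpha_j(x,v)=\sum_{(i,l):\ (i,j,l)\notin S}\phi_i(x)^s\,\psi_l(v).$$

Then $0\le\alpha_j\le1$ on $Q$. Define

$$G_0=4^{D-1}\prod_{k=1}^DE_k,\qquad G_j=4^{D-1}\prod_{k\ne j}E_k,\qquad F=G_0+\sum_{j=1}^D\alpha_jG_j.$$

We next reduce the degree of $F$. Let $p_0=T_D$ and $p_j(y)=T_D(y)/(y-y_j)$. All of these are bounded by $D^2$ on $[-1,1]$. Since $T_D$ has leading coefficient $2^{D-1}$,

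$$G_j=p_j(y+\sqrt R)\,p_j(y-\sqrt R)=\sum_{k=0}^Dp_{j,k}(y)R^k\qquad(0\le j\le D),$$

where each $p_{j,k}$ is a polynomial of degree at most $2D$. By Taylor's formula and Fact A.1,

$$\max_{[-1,1]}|p_{j,k}|\le D^4\frac{(2D^2)^{2k}}{(2k)!}\le2D^{4+4k}.$$

Let $f_S$ be obtained from $F$ by dropping the terms with $k>s$ from every $G_j$. Since $Ks\le D$,

$$\deg f_S\le2D+2Ks+2rKs+2(n-r-1)D\le2(n+1)D\le d.$$

On $Q$ we have $D^4|R|\le rD^4\rho^2\le\rho$. Hence $\|G_j\|\le\mathrm{poly}$, $\|f_S\|\le\mathrm{poly}$, and $\|f_S-F\|\le\mathrm{poly}\cdot\rho^{s+1}$. The degree of $F$ is $\mathrm{poly}$, so Fact A.1 gives

$$|f_S-F|+|\nabla(f_S-F)|\le\rho^s\quad\text{on }Q.\tag{7}$$

### B.2. The Zero Set

Consider a point of $Q$ in a slice $v=v^l$, and let $y_j$ be a zero of $T_D$ nearest to $y$. For $k\ne j$ we have $|y-y_k|\ge2/D^2$. Since $R\le\rho^4$,

$$E_k\ge(1-D^4\rho^4)(y-y_k)^2\ge D^{-4}.$$

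Also $|p_j(y)|\ge2D/\pi$ by Section A.2, and so $G_j\ge p_j(y)^2(1-D^4\rho^4)^D\ge1$. We may therefore write

$$F=G_j\,(\beta E_j+\alpha_j),\qquad\text{where }\ \beta=1+\sum_{k\ne j}\frac{\alpha_k}{E_k}\in[1,D^5].\tag{8}$$

On the cell of $(i,j,l)$ we have $|x-x^i|\le4\rho$. Fact A.1 then gives

$$\sum_{i'\ne i}\phi_{i'}=1-\phi_i\le\rho^{2/3}.\tag{9}$$

We distinguish three cases.

*Outside the cells.* Here $E_j>3\rho^4$. Equations 7 and 8 give $f_S\ge3\rho^4-\rho^s>0$.

*In the cell of $a\notin S$.* Here $\alpha_j\ge\phi_i^s\ge3/4$ and $\beta E_j\ge-D^5\rho^4$. Hence $f_S\ge1/2$.

*In the cell of $a\in S$.* Within the slice, $\alpha_j$ involves only the $\phi_{i'}$ with $i'\ne i$. By Equation 9, both $\alpha_j$ and its gradient in $x$ are at most $\mathrm{poly}\cdot\rho^{2(s-1)/3}$. Put $\Gamma=G_j\beta$ and $e=G_j\alpha_j+f_S-F$. With gradients taken in $(x,y)$,

$$f_S=\Gamma\rho^4(|\xi|^2-1)+e,\qquad\Gamma\ge1,\qquad|\nabla\Gamma|\le\mathrm{poly},\qquad|e|+|\nabla e|\le\rho^{s/2}.$$

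Follow a ray $\xi=\tau\omega$, where $\omega\in\mathbb S^r$. The function $f_S$ is negative for $\tau\le1/2$ and positive at $\tau=2$. For $1/2\le\tau\le2$,

$$\partial_\tau f_S\ge\rho^4(1-\rho\cdot\mathrm{poly})-\rho^{s/2}>0.$$

So there is exactly one zero $\tau_a(\omega)$ on the ray. It is simple, and

$$|\tau_a(\omega)-1|\le\rho^{s/2-4}\le\rho^{s/4}=\kappa^{-s/12}.$$

If $s=D$, then $K=1$ and the truncation drops nothing. In that case $e=0$, so $\tau_a\equiv1$. In both cases the zero is within $\eta/2$ of $\gamma_a^0(\omega)$, because the inverse chart is $2\rho$-Lipschitz.

### B.3. Proof of Theorem 10

Consider the tuple

$$\big(f_S,\ T_D(v_1),\ \dots,\ T_D(v_{n-r-1})\big).$$

By Section B.2, its zeros in $Q$ form one oval for each $a\in S$. These ovals lie in the interior of $Q$, and on them the Jacobian with respect to $(\tau,v)$ is invertible.

By compactness and the implicit function theorem, every sufficiently close tuple has a zero set in $Q$ of the same form. That is, for each $a\in S$ it has one oval, on which $\tau$ and $v$ are smooth functions of $\omega$, uniformly close to $\tau_a$ and $v^l$. Choose such a tuple that is generic. Let $V_+$ be its zero set, and let $\gamma_a$, for $a\in S$, be these parametrizations. Construct $V_-$ and the remaining $\gamma_a$ in the same way from $\Lambda\setminus S$. For small enough perturbations, items 1 and 2 hold.

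By Section A.3, both sets are smooth and irreducible, and $P\in\mathcal P_2$. It remains to check Definition 2.

The first polynomial defining $V_+$ has norm at most $\mathrm{poly}$. By the second case of Section B.2 and continuity, it is at least $1/4$ on $V_-\cap Q$. This gives the margin condition.

The parameter $\omega$ is recovered from $\gamma_a(\omega)$ as $\xi/|\xi|$, and this map is $C\rho^{-2}$-Lipschitz on the oval. So for each $a$, the point $\gamma_a(\omega)$ falls in a given ball of radius $\delta$ with probability at most $C(\delta\rho^{-2})^r\le(\kappa\delta)^r$. This gives the spread condition. ∎

### B.4. Sample Complexity Lower Bounds

We now prove Equation 2. Apply Theorem 10 with

$$s=\min\{D,\ 36+\lceil12\log_\kappa(u/\sigma)\rceil\}.$$

Then $s\le Ct$, so $|\Lambda|\ge cd^n/t^r$. Also $|\Lambda|\ge D\ge36$. In both cases of the theorem we can have $\eta\le\kappa^{-3}\sigma/u$.

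Fix two indices $a_+,a_-\in\Lambda$, and give each of them probability $(1-8\epsilon)/2$. Call the other indices *light*, and give each of them probability $8\epsilon/(|\Lambda|-2)$. Choose $S$ at random. It contains $a_+$, omits $a_-$, and contains each light index independently with probability $1/2$. Consider any learner that uses $m\le(|\Lambda|-2)/(16\epsilon)$ labels.

First consider an ideal experiment. Its latent points are $\gamma_a^0(\omega)$ instead of $\gamma_a(\omega)$, and the label still indicates whether $a\in S$. Here the locations of all examples are independent of $S$. The test index is light and absent from the labeled sample with probability at least

$$8\epsilon\Big(1-\frac{8\epsilon m}{|\Lambda|-2}\Big)\ge4\epsilon.$$

On this event the test label is a fair coin, independent of everything the learner sees. So the error in the ideal experiment is at least $2\epsilon$.

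To compare the experiments, condition on $S$ and on the pairs $(a,\omega)$ of all $m+u+1$ points. The labels are then the same in both. The locations form Gaussian vectors with covariance $\sigma^2I$, whose means differ in norm by at most $\eta\sqrt{m+u+1}$. Since $m\le\kappa$, Pinsker's inequality bounds their total variation distance by

$$\frac{\eta\sqrt{m+u+1}}{2\sigma}\le\kappa^{-2}<\epsilon.$$

Hence the true error, averaged over $S$, exceeds $\epsilon$. It therefore exceeds $\epsilon$ on some instance in $\mathcal I(d,\kappa)$. ∎

### B.5. Proof of the Main Results

**Proof of Theorem 4** Equation 2 was proved in Section B.4. The supervised bound is Theorem 9 with $s=0$. For Equation 3, apply Theorem 9 with

$$s=\min\{d,\ \lfloor\log_\kappa(u/\sigma)/(160n)\rfloor\}.$$

Then $H\ge(s+1)^r/r!\ge ct^r$. ∎

**Proof of Corollary 5** The upper bound on the ratio follows from Equation 2 and the supervised bound. For the lower bound, Equation 2 gives $m(0,\sigma)\ge m(1,\sigma)\ge cd^n/(\epsilon q^r)$. Now divide by Equation 3. ∎

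**Proof of Proposition 6** We replace the ovals by flattened ones. Use the grid $\Lambda$ with $K=D$, so $|\Lambda|=D^n$, and let $\chi_a$ be its Fejér polynomials in all $n$ variables. For small $\vartheta>0$ define

$$g=\sum_{k=1}^rT_D(x_k)^2-2\rho^2+4\rho^2\sum_{a\notin S}\chi_a,\qquad f=T_D(y)^2+\vartheta g.$$

Then $\deg f\le2nD\le d$. Within distance $4\rho$ of grid point $a$ we have $\chi_a\ge1-\rho^{2/3}$, as in Equation 9.

Consider the zeros in $Q$ of $(f,T_D(v_1),\dots,T_D(v_{n-r-1}))$. As $\vartheta\to0$, they accumulate only at points with $y=y_j$, $v=v^l$ and $g\le0$. Such a point is within $3\rho$ of a grid point $a$. Moreover $a\in S$, since otherwise $g>0$ there.

Conversely, let $a=(i,j,l)\in S$, and let $\Delta_i$ be the component of $\{\sum_kT_D(x_k)^2\le\rho^2\}$ that contains $x^i$. Then $g<0$ on $\Delta_i\times\{(y_j,v^l)\}$. For small $\vartheta$, the implicit function theorem solves $T_D(y)=\sqrt{-\vartheta g}$ as a smooth graph over $\Delta_i$. This graph converges uniformly to $y=y_j$, and on it

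$$\partial_yf=2\sqrt{-\vartheta g}\;T_D'(y)+O(\vartheta)\ne0.$$

The graph therefore persists under a small generic perturbation of the tuple. Let $V_+$ be the perturbed zero set, and construct $V_-$ in the same way from $\Lambda\setminus S$. Distinct grid points are $4/D^2$ apart, so $V_+\cap Q$ and $V_-\cap Q$ are at distance at least $d^{-2}$.

For each index $a$, sample $x$ uniformly from $\Delta_i$ and lift it to the corresponding graph. The set $\Delta_i$ contains a ball of radius $\rho/D^2$, so the spread condition holds. The resulting distributions are in $\mathcal P_2$ by Section A.3. The latent points can be made uniformly as close as we wish to $(x,y_j,v^l)$, which does not depend on $S$. The argument of Section B.4 now applies with $|\Lambda|=D^n$, for every finite $u$ and every $\sigma>0$. ∎

### B.6. Remaining Proofs

**Proof of Lemma 7** Put $\theta=\kappa^{-10ns}$, and partition $[-1,1]^r$ into equal cubes $J$ of side $\delta\in[\theta^2/2,\theta^2]$. Let $A$ have independent entries that are uniform on $[-1/n,1/n]$, so $A(Q)\subseteq[-1,1]^r$.

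Two points $z,z'$ are mapped into the same cube with probability at most $\min\{1,(C\delta/|z-z'|)^r\}$. Integrate this bound over independent $z,z'\sim\nu$, splitting $|z-z'|$ into dyadic ranges. Each of the $O(\log(1/\delta))$ ranges contributes at most $C\kappa^{8n}\delta^r$. So for some $A$,

$$\sum_J\nu(A^{-1}J)^2\le C\kappa^{8n}\delta^r\log(1/\delta).$$

Now let $g$ be as in the statement. By Fact A.1, it varies by at most $rs^2\delta\le\theta$ on each cube. Hence every cube that meets $\{|g|<\theta\}$ lies in $\{|g|\le2\theta\}$. By Fact A.2, the latter set has volume at most $C\kappa^{-10n}$ in $[-1,1]^r$. So there are at most $C\kappa^{-10n}\delta^{-r}$ such cubes. By Cauchy–Schwarz,

$$\nu\{z:|g(Az)|<\theta\}^2\le C\kappa^{-2n}\log(1/\delta)\le C\kappa^{-2n}d\log\kappa\le1/4.\qquad∎$$

**Lemma 11** *Under the assumptions of Theorem 9, property (a), and for $s\ge1$ also properties (b)–(d), hold for all $j\le m$ with probability at least $1-\epsilon/2$.*

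**Proof** Both $m$ and $N$ are $\mathrm{poly}$. We show that each property fails with probability at most $1/\kappa$, which suffices because $4/\kappa\le\epsilon/2$.

(a) Projection onto $Q$ does not increase distances, so $|\bar X_j-Z_j|\le\sigma|W_j|$. By Markov's inequality, the failure probability is at most $mn\sigma^2\kappa^{12}\le1/\kappa$.

(b) Partition $Q$ into at most $C\kappa^{6n}$ cubes of diameter at most $\kappa^{-6}$. The cubes of mass less than $\kappa^{-7n}$ have total mass at most $C\kappa^{-n}$. Since $n\ge2$, the failure probability is at most $Cm\kappa^{-n}\le1/\kappa$.

(c) Condition on the labeled latent points. For each $j$, the sets in (c) form a class of VC dimension at most $N$. The expected maximal deviation of their empirical frequencies is at most $C\sqrt{N/u}$ (see Devroye and Lugosi, 2001). So the failure probability is at most $Cm\kappa^{7n}\sqrt{N/u}\le1/\kappa$.

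(d) Condition on the labeled examples and on all latent points. Write the forms in the orthonormal basis of $\Pi_d$ from Section A.1. Each entry of $\widehat M_j-M_j$ is the real part of

$$\frac1u\sum_k\big(F(Z'_k+\zeta_k)-F(Z'_k)\big),$$

where $F$ is $w_j$ times two basis polynomials. Thus $\deg F\le\kappa^7$ and $\|F\|\le2^n$. The vectors $\zeta_k$ are independent, and their real and imaginary parts are independent with law $\mathcal N(0,\sigma^2I_n)$.

Every nonconstant monomial in $\zeta_k$ has mean zero, by rotation invariance in each complex coordinate. So the summands have mean zero. By Equation 6 and $\sigma\kappa^{14}\le1$, their second moments are at most $C\sigma^2\kappa^{28}$. Each entry therefore has expected absolute value at most $C\kappa^{14}\sigma/\sqrt u$.

There are at most $mN^2$ entries over all $j$. With probability at least $1-1/\kappa$, their absolute values sum to at most

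$$\kappa^{16}\frac{\sigma}{\sqrt u}\le\kappa^{16}\sqrt{\sigma/u}\le\kappa^{16-80ns}\le\frac\lambda2.$$

On this event, for all $j$ and all $f\in\Pi_d$,

$$|\widehat\Sigma_j(f)-\Sigma_j(f)|\le\tfrac\lambda2\|f\|_2^2\le\tfrac12\Sigma_j(f),$$

which is property (d). ∎
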